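\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Gf}{\Gamma_{\rm f}}
\newcommand{\Gi}{\Gamma_{\rm in}}
\newcommand{\Gw}{\Gamma_{\rm w}}
\newcommand{\Go}{\Gamma_{\rm out}}
\newcommand{\Oad}{\mathcal{O}_{ad}}
\newcommand{\loc}{{\rm loc}}
\newcommand{\du}{\,\mathrm{d}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{\mathbf{curl}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[A projection proof of a shape gradient formula]{A Projection Proof of the Shape Gradient Formula for Vortex Maximization in Planar Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

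\begin{document}

\begin{abstract}
We revisit the problem, posed by Simon and Notsu, of shaping an obstacle in a planar Stokes channel flow so as to maximize the curl and the {\it det-grad} measure of the velocity. We give a short proof of the shape gradient formula for a $C^{1,1}$ obstacle and a square-integrable force. The state is written as an orthogonal projection in a fixed Hilbert space, and its differentiability is deduced from the continuity of the projections. The Stokes equations are never transformed to a reference domain. The same continuity lemma gives an optimal shape under a uniform cone condition. The formula is obtained with two corrections to its printed form: a factor of the viscosity, and an outflow term in the adjoint equation. An example shows that the outflow term cannot be omitted.
\end{abstract}

\maketitle

\section*{Introduction}

Shape design for viscous fluids has been studied at least since the work of Pironneau \cite{pironneau} on bodies of least drag. Vortices later became an objective in their own right. Kasumba and Kunisch \cite{kasumba} designed channels that suppress them, while Simon and Notsu \cite{SN,SN2}, motivated by mixing and by reservoir computing, looked for obstacles that promote them.

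The problem of \cite{SN} is to minimize, among fluid domains $\Omega$ of prescribed area $m$, the functional
\begin{equation}\label{cost}
\mathcal J(\Omega)=\alpha\int_{\Gf}\du s-\int_\Omega\Big[\frac{\gamma_1}{2}|\nabla\times u|^2+\gamma_2h(\det\nabla u)\Big]\du x .
\end{equation}
Here $\alpha,\gamma_1,\gamma_2\ge0$, the field $u$ is the Stokes velocity in $\Omega$, and $\Gf$ is the boundary of the obstacle. The function $h(t)$ equals $t^3/(t^2+1)$ for $t>0$ and vanishes for $t\le0$. The main theorem of \cite{SN}, Theorem 3.6 there, expresses the Eulerian derivative of $\mathcal J$ as an integral over $\Gf$. It is preceded by an existence result, \cite[Theorem 2.4]{SN}. We prove both, without using any result of \cite{SN}.

\medskip
{\bf Convention:} The channel $D\subset\R^2$ is a bounded, simply connected Lipschitz domain, and it serves as the hold-all domain. Its boundary is divided into an inlet $\Gi$, walls $\Gw$ and an outlet $\Go$, each a finite union of arcs of positive length. A {\it flow domain} is a connected Lipschitz open set $\Omega=D\setminus K$, where the obstacle $K\subset D$ is compact and nonempty. We put $\Gf=\partial K$.
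\medskip

The usual proofs of such a formula begin by rewriting the perturbed equations on the reference domain. One may then differentiate the transformed solution, as in J.~Simon \cite{jsimon}; see \cite{rabago} for a recent account of this computation for the Stokes system. One may instead avoid that derivative by an abstract theorem, such as the rearrangement method \cite{ito} used in \cite{SN}, the averaged adjoint method \cite{laurain}, or the differentiation of saddle points \cite{gao,kovtunenko}. In either case one has to control the solutions of a system with variable coefficients, differentiate these coefficients, and convert the resulting volume terms into a boundary integral.

Our proof has none of these three steps. All velocities are extended by zero to $D$, so that solving the Stokes equations in $\Omega$ amounts to applying an orthogonal projection $\Pi_\Omega$. We show that the difference quotient of the state on a perturbed domain $\Omega_t$ is
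\[
(I-\Pi_{\Omega_t})d_t+o(1),
\]
where $d_t$ is the curl of a difference quotient of one fixed stream function. Thus the continuity of $\Omega\mapsto\Pi_\Omega$, which the existence theorem needs anyway, already gives differentiability. One use of Green's formula then produces the gradient. Besides textbook facts on Sobolev spaces, the proof uses only the regularity of Stokes solutions near a fixed $C^{1,1}$ boundary, which is needed to give the formula a meaning.

The ingredients are classical, and our contribution is their combination. The continuity of projections is an instance of Mosco convergence \cite{mosco}; see also \cite[Chapter 3]{henrot}. Comparison with an extension of the unperturbed solution is the traditional way to find Hadamard-type formulas for smooth data, cf.\ \cite{pironneau}, and extensions also underlie the minimax technique of function space embedding \cite{gao}. Transporting a stream function is the planar Piola transform. Estimating a residual on the thin strip between two boundaries is familiar from finite element analysis, cf.\ \cite{strang}.

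The formula printed in \cite{SN} needs two corrections: a factor of the viscosity is missing, and the adjoint equation lacks a term on $\Go$. Theorem \ref{th:main} is the corrected statement. Its hypotheses are weaker than those of \cite{SN}, since only $\Gf$ has to be of class $C^{1,1}$ and the state is not assumed to lie in $H^2(\Omega)^2$.

Section \ref{sec1} sets up the equations and proves the continuity of the projections. Section \ref{sec2} treats existence. Section \ref{sec3}, which does not depend on Section \ref{sec2}, proves the gradient formula and compares it with the printed one. Section \ref{sec4} contains closing remarks.

\section{Preliminaries}\label{sec1}

\subsection{Governing equations and functional spaces}
Let $\nu>0$ and $f\in L^2(D)^2$, and let $g\in H^1(D)^2$ be divergence-free with $g=0$ on $\Gw$. The input function of \cite{SN}, extended by zero into the obstacle, is of this kind. The state equations on a flow domain are
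\begin{equation}\label{state}
\left\{\begin{aligned}
-\nu\Delta u+\nabla p&=f,\quad \dive u=0&&\text{in }\Omega,\\
u&=g&&\text{on }\Gi,\\
u&=0&&\text{on }\Gw\cup\Gf,\\
\nu\partial_nu-pn&=0&&\text{on }\Go .
\end{aligned}\right.
\end{equation}
Here $n$ is the outward normal of $\Omega$, and we put $\tau=(-n_2,n_1)$. We write $(\nabla u)_{ik}=\partial_ku_i$, $\nabla\times u=\partial_1u_2-\partial_2u_1$ and $\curl\psi=(\partial_2\psi,-\partial_1\psi)$. The $L^2$ product on a set $E$ is $(\cdot,\cdot)_E$, and $\chi_E$ is the characteristic function of $E$. The fields in $H^1(\Omega)^2$ that vanish on $\Gamma_0=\partial\Omega\setminus\Go$ form the space $\mathbf H^1_{\Gamma_0}(\Omega)$.

We work in the Hilbert space
\[
V=\{\varphi\in H^1(D)^2:\ \dive\varphi=0,\ \varphi=0\text{ on }\Gi\cup\Gw\},\qquad
\langle\varphi,\phi\rangle=\nu(\nabla\varphi,\nabla\phi)_D,
\]
whose norm is denoted by $\|\cdot\|$. The bracket is also used for arbitrary fields in $H^1(D)^2$. Let $\Pi_\Omega$ be the orthogonal projection of $V$ onto the closed subspace
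\[
V(\Omega)=\{\varphi\in V:\ \varphi=0\text{ a.e.\ in }K\}.
\]
Extension by zero identifies $V(\Omega)$ with the divergence-free fields in $\mathbf H^1_{\Gamma_0}(\Omega)$.

We use the following standard facts.
\begin{itemize}
\item[(F1)] Each divergence-free field in $H^1(D)^2$ equals $\curl\psi$ for some $\psi\in H^2(D)$, its stream function \cite[Theorem I.3.1]{girault}.
\item[(F2)] A function in $H^2(\R^2)$ that vanishes a.e.\ outside a bounded Lipschitz domain $\Omega$ belongs to $H_0^2(\Omega)$ \cite[Theorem 5.29]{adams}.
\item[(F3)] On such a domain, the divergence maps $H_0^1(\Omega)^2$ onto the $L^2$ functions of mean zero \cite[Corollary I.2.4]{girault}.
\item[(F4)] Let $O\subset\R^2$ be a bounded $C^{1,1}$ domain and $1<q\le2$. If $(y,s)\in H_0^1(O)^2\times L^2(O)$ satisfies $-\nu\Delta y+\nabla s\in L^q$ and $\dive y\in W^{1,q}$, then $y\in W^{2,q}$ and $s\in W^{1,q}$ \cite{amrouche}.
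\end{itemize}
We write $y\in W^{k,q}_\loc(\Omega\cup\Gf)$ if $\eta y\in W^{k,q}(\Omega)$ for all $\eta\in C_c^\infty(D)$. Suppose that $\Gf$ is of class $C^{1,1}$, that $y\in H^1(\Omega)^2$ is divergence-free and vanishes on $\Gf$, and that $s\in L^2(\Omega)$. Applying (F4) to $(\eta y,\eta s)$ on a large disc with $K$ removed, we obtain on $\Omega\cup\Gf$
\begin{equation}\label{reg}
-\nu\Delta y+\nabla s\in L^q_\loc\quad\Longrightarrow\quad (y,s)\in W^{2,q}_\loc\times W^{1,q}_\loc .
\end{equation}

\subsection{Weak formulation and projections}
Given $K$, we may multiply the stream function of $g$ by a cutoff equal to $1$ near $\partial D$, and so assume that $g$ vanishes near $K$. This does not change \eqref{state}. The velocity $u=u(\Omega)$, extended by zero, is the unique element of $g+V(\Omega)$ such that
\begin{equation}\label{weak}
\langle u,\varphi\rangle=(f,\varphi)_D\qquad\text{for all }\varphi\in V(\Omega).
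\end{equation}
If $z\in V$ represents the functional $\varphi\mapsto(f,\varphi)_D-\langle g,\varphi\rangle$ on $V$, then
\begin{equation}\label{proj}
u(\Omega)=g+\Pi_\Omega z .
\end{equation}
The space $\mathbf H^1_{\Gamma_0}(\Omega)$ contains a field with nonzero flux through $\Go$, so by (F3) the divergence maps it onto $L^2(\Omega)$. Hence \eqref{weak} is equivalent to the mixed formulation used in \cite{SN}: for a unique $p\in L^2(\Omega)$,
\begin{equation}\label{mixed}
\nu(\nabla u,\nabla\varphi)_\Omega-(p,\dive\varphi)_\Omega=(f,\varphi)_\Omega\qquad\text{for all }\varphi\in\mathbf H^1_{\Gamma_0}(\Omega).
\end{equation}
The same argument applies to any bounded functional on the right-hand side.

For flow domains $\Omega_k=D\setminus K_k$ and $\Omega=D\setminus K$, we write $\Omega_k\to\Omega$ if $\chi_{K_k}\to\chi_K$ in $L^1(D)$ and every neighborhood of $K$ contains $K_k$ for large $k$.

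\begin{lemma}\label{le:proj}
If $\Omega_k\to\Omega$, then $\Pi_{\Omega_k}z\to\Pi_\Omega z$ in $V$ for each $z\in V$. Moreover, $z_k\rightharpoonup z$ implies $\Pi_{\Omega_k}z_k\rightharpoonup\Pi_\Omega z$.
\end{lemma}

\begin{proof}
We first check that the fields of $V$ vanishing near $K$ are dense in $V(\Omega)$. Let $\varphi=\curl\psi\in V(\Omega)$. Then $\psi$ equals a constant $c_i$ on each of the finitely many components of $K$. Take $\eta_i\in C_c^\infty(D)$ with disjoint supports and equal to $1$ near the respective components, and put $\psi_0=\sum_i\eta_i(\psi-c_i)$. The field $\varphi-\curl\psi_0$ vanishes near $K$, and by (F2) $\psi_0$ is an $H^2$ limit of functions in $C_c^\infty(\Omega)$. This proves the density.

Now let $y$ be a weak limit of a subsequence of $\Pi_{\Omega_k}z$. Since $\chi_{K_k}\Pi_{\Omega_k}z=0$, we have $y\in V(\Omega)$. A field $\varphi\in V$ vanishing near $K$ lies in $V(\Omega_k)$ for large $k$, so $\langle z-y,\varphi\rangle=0$. By density $y=\Pi_\Omega z$, and the whole sequence converges weakly. It converges strongly because
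\[
\|\Pi_{\Omega_k}z\|^2=\langle\Pi_{\Omega_k}z,z\rangle\to\langle\Pi_\Omega z,z\rangle=\|\Pi_\Omega z\|^2 .
\]
The last claim follows from $\langle\Pi_{\Omega_k}z_k,\varphi\rangle=\langle z_k,\Pi_{\Omega_k}\varphi\rangle$.
\end{proof}

\subsection{The vortex integrand}
The volume term of \eqref{cost} is $\int_\Omega j(\nabla u)\du x$, where
\[
j(A)=-\frac{\gamma_1}{2}(A_{21}-A_{12})^2-\gamma_2h(\det A).
\]
The function $h$ is of class $C^2$, with $h'$ and $h''$ bounded. Hence $j(0)=0$, $|j'(A)|\le C|A|$ and $|j''(A)|\le C(1+|A|^2)$. By dominated convergence $A\mapsto j'(A)$ is continuous on $L^2(D)^{2\times2}$. For fixed $A$ in this space we therefore have
\begin{equation}\label{taylor}
\|j(A+B)-j(A)-j'(A):B\|_{L^1(D)}=o(\|B\|_{L^2(D)}).
\end{equation}
On a bounded Lipschitz domain in the plane, the chain rule and the embedding $H^1\subset L^{12}$ give
\begin{equation}\label{chain}
A\in H^1\quad\Longrightarrow\quad j(A),\ j'(A)\in W^{1,3/2}.
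\end{equation}
By smooth approximation, the traces of $j(A)$ and $j'(A)$ are obtained by inserting the trace of $A$.

\section{Existence of optimal shapes}\label{sec2}

\subsection{Cone property and admissible domains}
Fix $\beta\in(0,\pi/2)$ and $\ell,r>0$. For a unit vector $\xi$, let $C(\xi)=\{x:\ x\cdot\xi>|x|\cos\beta,\ |x|<\ell\}$.

\begin{definition}[cf.\ \cite{chenais}]
An open set $\Omega$ has the {\it cone property} if each $x\in\partial\Omega$ admits an axis $\xi$ such that $y+C(\xi)\subset\Omega$ for every $y\in\Omega\cap B(x,r)$. The set $\Oad$ consists of the flow domains of area $m$ with this property.
\end{definition}

A bounded open set with the cone property is Lipschitz \cite[Theorem 2.4.7]{henrot}. The next lemma is a version of the compactness theorem of Chenais \cite{chenais}. We include a proof, since the obstacles must be kept away from $\partial D$.

\begin{lemma}\label{le:compact}
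Every sequence in $\Oad$ has a subsequence that converges to an element of $\Oad$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,r/2)$ so that the cones $C'(\xi)=C(\xi)\cap B(0,r/2)$ contain a ball of radius $\delta$. We claim that $\dist(K,\partial D)\ge\delta$ whenever $\Omega=D\setminus K\in\Oad$. Otherwise take $x\in\partial D$ and $y\in K$ with $|x-y|<\delta$, and let $\xi$ be an axis at $x$. The sets $x-C'(\xi)$ and $y-C'(\xi)$ intersect, and they avoid $\Omega$ because $x,y\notin\Omega$. So $x$ and $y$ are connected within $K\cup(\R^2\setminus D)$, which is impossible.

Let $\Omega_k=D\setminus K_k\in\Oad$. Along a subsequence, $K_k$ converges in the Hausdorff distance to a compact set $K\subset D$. Put $\Omega=D\setminus K$. Each point of $\Omega$ lies in $\Omega_k$ for large $k$, and a ball contained in infinitely many $\Omega_k$ is contained in $\Omega$. In particular, along any subsequence,
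\begin{equation}\label{cones}
y_k\to y,\quad\xi_k\to\xi,\quad y_k+C(\xi_k)\subset\Omega_k\quad\Longrightarrow\quad y+C(\xi)\subset\Omega .
\end{equation}
It also follows that each $x\in\partial\Omega$ is a limit of points $x_k\in\partial\Omega_k$. By \eqref{cones}, a limit point of axes at $x_k$ is an axis at $x$. So $\Omega$ has the cone property and is Lipschitz.

If points $y_k\in\Omega_k$ tend along a subsequence to $y\notin\Omega$, then $\dist(y_k,\partial\Omega_k)\to0$, and \eqref{cones} gives $y\in\overline\Omega$. Thus every neighborhood of $\overline\Omega$ contains $\Omega_k$ for large $k$. Consequently $\chi_{\Omega_k}\to\chi_\Omega$ off the null set $\partial\Omega$, and $|\Omega|=m$. Finally, $\Omega$ is connected, since the $\Omega_k$ are connected and a bounded Lipschitz set has finitely many components, at positive mutual distances.
\end{proof}

\subsection{Existence of a minimizer}

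\begin{theorem}\label{th:exist}
If $\Oad$ is nonempty, then $\mathcal J$ attains its minimum on $\Oad$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:compact} there is a minimizing sequence with $\Omega_k\to\Omega^*\in\Oad$. A field $g$ that vanishes near the obstacle of $\Omega^*$ can be used in \eqref{proj} for all large $k$. So Lemma \ref{le:proj} gives $u(\Omega_k)\to u(\Omega^*)$ strongly in $H^1(D)^2$. The volume term equals $\int_Dj(\nabla u(\Omega_k))\du x$, and it converges by \eqref{taylor}. The length of $\Gf$ is the total variation of $\chi_K$, which is lower semicontinuous in $L^1$. Hence $\mathcal J(\Omega^*)\le\liminf_k\mathcal J(\Omega_k)$.
\end{proof}

\section{Shape sensitivity analysis}\label{sec3}

In this section $\Omega=D\setminus K$ is a flow domain with $\Gf$ of class $C^{1,1}$, and $(u,p)$ is its state. By \eqref{reg}, $(u,p)\in H^2_\loc\times H^1_\loc$ on $\Omega\cup\Gf$. Traces on $\Gf$ are taken from $\Omega$. Since $u=0$ on $\Gf$ and $\dive u=0$, we have
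\begin{equation}\label{wall}
\nabla u=\partial_nu\otimes n,\qquad\partial_nu=(\nabla\times u)\tau\qquad\text{on }\Gf .
\end{equation}

\subsection{Identity perturbation}
Let $\Theta=\{\theta\in C^{1,1}(\overline D;\R^2):\ \theta=0\text{ on }\partial D\}$. For $\theta\in\Theta$ and small $t\ge0$, put $T_t=\mathrm{id}+t\theta$, $\Omega_t=T_t(\Omega)$ and $K_t=T_t(K)$. The Eulerian derivative is
\[
d\mathcal J(\Omega)\theta=\lim_{t\searrow0}\frac{\mathcal J(\Omega_t)-\mathcal J(\Omega)}{t}.
\]
The extension of $\theta$ by zero is Lipschitz, so $T_t$ is a homeomorphism of $D$ and $\Omega_t=D\setminus K_t$. Multiplying $\theta$ by a cutoff equal to $1$ near $K$ therefore does not change $\Omega_t$, and we assume that $\theta$ has compact support in $D$.

By the chain rule, the operators of composition with $T_t^{\pm1}$ are uniformly bounded on $L^1$, $L^2$ and $H^2$. By the density of continuous functions they tend strongly to the identity on $L^1$. In particular $\Omega_t\to\Omega$.

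\begin{lemma}\label{le:transport}
The following hold as $t\searrow0$.
\begin{itemize}
\item[(i)] If $F\in H^1(D)$, then $\|F\circ T_t-F\|_{L^2(D)}\le Ct\|\nabla F\|_{L^2(D)}$.
\item[(ii)] If $F\in H^3_\loc(D)$, then $(F\circ T_t^{-1}-F)/t\rightharpoonup-\theta\cdot\nabla F$ in $H^2(D)$.
\item[(iii)] If $F\in L^1(D)\cap W^{1,1}_\loc(D)$, then $\int_{\Omega_t}F\du x=\int_\Omega F\du x+t\int_{\Gf}F\,\theta\cdot n\du s+o(t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For $F\in W^{1,1}_\loc(D)$ we have, by smooth approximation,
\[
\frac{F\circ T_t-F}{t}=\frac1t\int_0^t\theta\cdot\big((\nabla F)\circ T_s\big)\du s .
\]
This gives (i). The right-hand side tends to $\theta\cdot\nabla F$ in $L^1$, and it is bounded in $H^2$ if $F\in H^3_\loc$. Composing it with $T_t^{-1}$ gives (ii). Since $\det\nabla T_t=1+t\dive\theta+O(t^2)$, a change of variables shows that $\int_{\Omega_t}F\du x$ has derivative $\int_\Omega\dive(F\theta)\du x$, which is (iii).
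\end{proof}

\subsection{Projection method}
Let $\psi\in H^2(D)$ be a stream function of $u$. Extend $\psi|_\Omega$ and $p$ across $\Gf$ to functions
\[
\Psi\in H^2(D)\cap H^3_\loc(D),\qquad\bar p\in L^2(D)\cap H^1_\loc(D).
\]
We put
\[
U=\curl\Psi,\qquad d=-\curl(\theta\cdot\nabla\Psi)\in V .
\]
Then $U=u$ in $\Omega$, and $d$ has compact support in $D$. Since $\nabla\Psi=0$ on $\Gf$, \eqref{wall} gives
\begin{equation}\label{dtrace}
d=-(\nabla u)\theta=-(\theta\cdot n)\,\partial_nu\qquad\text{on }\Gf .
\end{equation}

\begin{proposition}\label{pr:exp}
There are fields $w_t\in V$ such that $u(\Omega_t)=U+tw_t$ in $\Omega_t$ and $w_t\rightharpoonup w:=(I-\Pi_\Omega)d$ in $V$ as $t\searrow0$.
\end{proposition}

\begin{proof}
{\it The field $U$ solves the equation in $\Omega_t$ up to $o(t)$.} The function $\rho=f+\nu\Delta U-\nabla\bar p$ belongs to $L^2_\loc(D)^2$ and vanishes in $\Omega$. For $\varphi\in V$ we have
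\[
(f,\varphi)_D-\langle U,\varphi\rangle=(f,\varphi)_D-\nu(\nabla U,\nabla\varphi)_D+(\bar p,\dive\varphi)_D=(\rho,\varphi)_K .
\]
To see the last equality, take $\eta\in C_c^\infty(D)$ equal to $1$ near $K$, use \eqref{mixed} for $(1-\eta)\varphi$, and integrate by parts for $\eta\varphi$. If $\varphi\in V(\Omega_t)$, then $\varphi=0$ in $K_t$ and $\varphi\circ T_t=0$ in $K$. Lemma \ref{le:transport}(i) gives
\begin{equation}\label{residual}
|(\rho,\varphi)_K|\le\|\rho\|_{L^2(K\setminus K_t)}\|\varphi-\varphi\circ T_t\|_{L^2(K)}\le t\varepsilon_t\|\varphi\|,
\end{equation}
where $\varepsilon_t=C\|\rho\|_{L^2(K\setminus K_t)}\to0$.

{\it Correction of the boundary values.} Put $d_t=\curl(\Psi\circ T_t^{-1}-\Psi)/t\in V$. By Lemma \ref{le:transport}(ii), $d_t\rightharpoonup d$. The field $\curl(\psi\circ T_t^{-1})\in H^1(D)^2$ vanishes in $K_t$, equals $u$ near $\partial D$, and equals $U+td_t$ in $\Omega_t$. Hence
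\[
e_t:=\frac{u(\Omega_t)-\curl(\psi\circ T_t^{-1})}{t}\in V(\Omega_t),\qquad u(\Omega_t)=U+t(d_t+e_t)\quad\text{in }\Omega_t .
\]
Equation \eqref{weak} on $\Omega_t$ now reads $t\langle d_t+e_t,\varphi\rangle=(\rho,\varphi)_K$ for $\varphi\in V(\Omega_t)$. Taking $\varphi=\Pi_{\Omega_t}d_t+e_t$ and using \eqref{residual}, we get $\|\Pi_{\Omega_t}d_t+e_t\|\le\varepsilon_t$. Therefore
\[
w_t:=d_t+e_t=(I-\Pi_{\Omega_t})d_t+o(1),
\]
and Lemma \ref{le:proj} completes the proof.
\end{proof}

The adjoint state is the unique pair $(v,\pi)\in V(\Omega)\times L^2(\Omega)$ such that
\begin{equation}\label{adjoint}
\nu(\nabla v,\nabla\varphi)_\Omega-(\pi,\dive\varphi)_\Omega=(j'(\nabla u),\nabla\varphi)_\Omega\qquad\text{for all }\varphi\in\mathbf H^1_{\Gamma_0}(\Omega).
\end{equation}
By \eqref{chain} and \eqref{reg}, $(v,\pi)\in W^{2,3/2}_\loc\times W^{1,3/2}_\loc$ on $\Omega\cup\Gf$. So $\nabla v$ has a trace on $\Gf$, and \eqref{wall} holds for $v$ as well. Let $\cof A$ be the derivative of $\det A$. In terms of the vector $P(u)=h'(\det\nabla u)(\cof\nabla u)n$ of \cite{SN}, we have
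\begin{equation}\label{flux}
-j'(\nabla u)n=\gamma_1(\nabla\times u)\tau+\gamma_2P(u).
\end{equation}
The curvature $\kappa\in L^\infty(\Gf)$ is defined by $c''=-\kappa n$, where $c$ parametrizes a component of $\Gf$ by arc length.

\begin{theorem}\label{th:main}
Let $\Omega$ be a flow domain with $\Gf$ of class $C^{1,1}$, let $u$ solve \eqref{weak} with $f\in L^2(D)^2$, and let $v$ solve \eqref{adjoint}. For every $\theta\in\Theta$ the Eulerian derivative of $\mathcal J$ exists, and
\begin{align}
d\mathcal J(\Omega)\theta
&=\int_{\Gf}\Big[\alpha\kappa-\frac{\gamma_1}{2}|\nabla\times u|^2-\gamma_2h(\det\nabla u)\notag\\
&\qquad\qquad+\partial_nu\cdot\big(\nu\,\partial_nv+\gamma_1(\nabla\times u)\tau+\gamma_2P(u)\big)\Big]\theta\cdot n\du s\label{long}\\
&=\int_{\Gf}\Big[\alpha\kappa+\frac{\gamma_1}{2}|\nabla\times u|^2+\nu(\nabla\times u)(\nabla\times v)\Big]\theta\cdot n\du s .\label{short}
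\end{align}
The brackets belong to $L^1(\Gf)$, so the derivative is a bounded linear functional of $\theta$.
\end{theorem}

\begin{proof}
The fields $w_t$ of Proposition \ref{pr:exp} are bounded in $V$ as $t\searrow0$, and $\chi_{\Omega_t}j'(\nabla U)\to\chi_\Omega j'(\nabla u)$ in $L^2$. By \eqref{taylor}, and then by \eqref{chain} and Lemma \ref{le:transport}(iii),
\begin{align*}
\int_{\Omega_t}j(\nabla u(\Omega_t))\du x
&=\int_{\Omega_t}j(\nabla U)\du x+t\,(j'(\nabla U),\nabla w_t)_{\Omega_t}+o(t)\\
&=\int_\Omega j(\nabla u)\du x+t\int_{\Gf}j(\nabla u)\,\theta\cdot n\du s+t\,(j'(\nabla u),\nabla w)_\Omega+o(t).
\end{align*}
Put $\sigma=j'(\nabla u)-\nu\nabla v+\pi I\in W^{1,3/2}_\loc(\Omega\cup\Gf)$. Equation \eqref{adjoint} says that $(\sigma,\nabla\varphi)_\Omega=0$ for all $\varphi\in\mathbf H^1_{\Gamma_0}(\Omega)$, and in particular $\dive\sigma=0$. Hence
\[
(j'(\nabla u),\nabla w)_\Omega=(\sigma,\nabla w)_\Omega=(\sigma,\nabla d)_\Omega=\int_{\Gf}\sigma n\cdot d\du s .
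\]
The first equality holds because $\langle v,w\rangle=0$ and $\dive w=0$, the second because $d-w\in V(\Omega)$, and the third is Green's formula. By \eqref{dtrace} and \eqref{wall} the field $d$ is tangential on $\Gf$, so $\pi$ drops out and
\[
\sigma n\cdot d=\partial_nu\cdot\big(\nu\,\partial_nv-j'(\nabla u)n\big)\,\theta\cdot n .
\]
Finally, a component $c$ of $\Gf$ is mapped to a closed curve of length $\int|c'+t(\theta\circ c)'|\du s$. The derivative of this length at $t=0$ is $\int c'\cdot(\theta\circ c)'\du s=\int\kappa\,\theta\cdot n\du s$. Adding the contributions and using \eqref{flux}, we obtain \eqref{long}.

By \eqref{wall}, $\det\nabla u=0$ on $\Gf$, so $h(\det\nabla u)$ and $P(u)$ vanish there. Inserting \eqref{wall} for $u$ and $v$ gives \eqref{short}. The bracket is integrable because the traces of $\nabla u$ and $\nabla v$ lie in $L^3(\Gf)$.
\end{proof}

\subsection{Comparison with the printed formula}
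Formula \eqref{long} is that of \cite[Theorem 3.6]{SN}, with two changes. The first is the factor $\nu$ in front of $\partial_nv$. It is present in the computation in \cite{SN} and is lost in the last steps.

The second concerns the adjoint equation. Suppose, as in \cite{SN}, that $u\in H^2(\Omega)^2$, and put $R(u)=-\dive(h'(\det\nabla u)\cof\nabla u)\in L^{3/2}(\Omega)^2$. On $\Go$ the trace-free matrix $\nabla u$ has the real eigenvector $n$, so $\det\nabla u\le0$ and $P(u)=0$ there. By Green's formula and \eqref{flux}, the right-hand side of \eqref{adjoint} equals
\begin{equation}\label{outflow}
-\big(\gamma_1\curl(\nabla\times u)+\gamma_2R(u),\varphi\big)_\Omega-\gamma_1\int_{\Go}(\nabla\times u)\,\tau\cdot\varphi\du s .
\end{equation}
The adjoint equation of \cite{SN} contains only the first term. Theorem \ref{th:main} thus gives the printed statement literally when $\nu=1$ and $\gamma_1\nabla\times u=0$ on $\Go$. In general the printed statement is false, as the following example shows. The example plays no role in the proofs above.

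\begin{proposition}\label{pr:example}
Let $\nu=1$, $\gamma_1>0$ and $g=0$, and suppose that $\Go$ contains a line segment. There are a disc $K$, a force $f\in L^2(D)^2$ whose state is smooth in $\overline\Omega$, and a field $\theta\in\Theta$ for which \eqref{long} fails if the last term of \eqref{outflow} is omitted from the adjoint equation.
\end{proposition}

\begin{proof}
After a rigid motion, $D$ contains a rectangle $Q=(-\varepsilon,0)\times(0,\varepsilon)$ whose closure meets $\partial D$ exactly in its right side $S\subset\Go$. Take $0\ne a\in C_c^\infty(0,\varepsilon)$, and a smooth function $\zeta$ equal to $1$ near $0$ and to $0$ near $-\varepsilon$. Put
\[
\Lambda(\varphi)=\gamma_1\int_Sa''(x_2)\varphi_2\du x_2 .
\]
Fix $x_0\in D\setminus\overline Q$. For small $s>0$ let $B_s$ be the closed disc of radius $s$ about $x_0$, and let $z_s$ represent $\Lambda$ on $V(D\setminus B_s)$. Testing with $\curl(x_1\zeta(x_1)a''(x_2))$, extended by zero outside $Q$, shows that $z_s\ne0$. Since $z_s$ solves the homogeneous Stokes equations in $D\setminus B_s$, it is biharmonic and hence analytic there.

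We claim that $\nabla\times z_s\not\equiv0$ on $\partial B_s$ for some $s$. The functional $\Lambda$ vanishes on fields of compact support in $D$. So the proof of Proposition \ref{pr:exp} applies to $z_s$ on $\Omega=D\setminus B_s$, with $(f,\cdot)_D$ replaced by $\Lambda$ and with $f=0$ in $\rho$. If $\nabla\times z_s=0$ on $\partial B_s$, then $d=0$ on $\partial B_s$. In that case $\Pi_\Omega d=\chi_\Omega d$ and $w=0$ in $\Omega$. Using radial fields $\pm\theta$, we see that $\Lambda(z_s)=\|z_s\|^2$ then has derivative zero at $s$. If the claim were false, $\|z_s\|$ would be constant. For $s'>s$ the field $z_{s'}$ is an orthogonal projection of $z_s$, so the two would coincide. Then $z_s$ would vanish on an annulus, and by analyticity everywhere. This proves the claim.

Fix such an $s$ and put $K=B_s$. Define $u=\curl\psi$ in $\Omega$, where $\psi$ equals $\zeta(x_1)a(x_2)$ in $Q$, equals $(|x-x_0|-s)^2$ times a cutoff which is $1$ near $K$ in a slightly larger disc, and vanishes elsewhere. With $p=0$ and $f=-\chi_\Omega\Delta u$, this is a solution of \eqref{state}. Its vorticity is $-a''$ on $S$, zero on the rest of $\Go$, and $-2$ on $\Gf$. The last term of \eqref{outflow} is therefore $\Lambda(\varphi)$, and the two adjoint velocities differ by $z_s$. The two values of \eqref{long} differ by $-2\int_{\Gf}(\nabla\times z_s)\,\theta\cdot n\du s$, which is nonzero for some $\theta$.
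\end{proof}

\section{Conclusion}\label{sec4}

We derived the existence of an optimal obstacle and the corrected shape gradient from one lemma on orthogonal projections. The form \eqref{short} shows that the gradient involves only the curvature and the wall vorticities of the state and the adjoint state. In particular, the {\it det-grad} term acts only through the adjoint equation. Our argument relies on stream functions and on the symmetry of the Stokes operator, and we have not treated three-dimensional or Navier--Stokes flows. We have also not examined how much the two corrections affect the shapes computed in \cite{SN}.

\begin{thebibliography}{99}

\bibitem{adams} R. A. Adams and J. J. F. Fournier, \emph{Sobolev Spaces}, 2nd edition, Academic Press, 2003.

\bibitem{amrouche} C. Amrouche and V. Girault, Decomposition of vector spaces and application to the Stokes problem in arbitrary dimension, \emph{Czechoslovak Math. J.}, \textbf{44} (1994), 109--140.

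\bibitem{chenais} D. Chenais, On the existence of a solution in a domain identification problem, \emph{J. Math. Anal. Appl.}, \textbf{52} (1975), 189--219.

\bibitem{gao} Z. Gao, Y. Ma and H. Zhuang, Shape optimization for Navier--Stokes flow, arXiv:math/0612136.

\bibitem{girault} V. Girault and P.-A. Raviart, \emph{Finite Element Methods for Navier--Stokes Equations}, Springer, 1986.

\bibitem{henrot} A. Henrot and M. Pierre, \emph{Shape Variation and Optimization}, European Mathematical Society, 2018.

\bibitem{ito} K. Ito, K. Kunisch and G. H. Peichl, Variational approach to shape derivatives, \emph{ESAIM Control Optim. Calc. Var.}, \textbf{14} (2008), 517--539.

\bibitem{kasumba} H. Kasumba and K. Kunisch, Vortex control in channel flows using translational invariant cost functionals, \emph{Comput. Optim. Appl.}, \textbf{52} (2012), 691--717.

\bibitem{kovtunenko} V. A. Kovtunenko and K. Ohtsuka, Shape differentiability of Lagrangians and application to Stokes problem, arXiv:1808.03584.

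\bibitem{laurain} A. Laurain and K. Sturm, Distributed shape derivative via averaged adjoint method and applications, \emph{ESAIM Math. Model. Numer. Anal.}, \textbf{50} (2016), 1241--1267.

\bibitem{mosco} U. Mosco, Convergence of convex sets and of solutions of variational inequalities, \emph{Adv. Math.}, \textbf{3} (1969), 510--585.

\bibitem{pironneau} O. Pironneau, On optimum profiles in Stokes flow, \emph{J. Fluid Mech.}, \textbf{59} (1973), 117--128.

\bibitem{rabago} J. F. T. Rabago and H. Notsu, Mesh sensitivity and convergence of the finite element material derivative for the Stokes problem, arXiv:2612.03093.

\bibitem{jsimon} J. Simon, Differentiation with respect to the domain in boundary value problems, \emph{Numer. Funct. Anal. Optim.}, \textbf{2} (1980), 649--687.

\bibitem{SN} J. S. H. Simon and H. Notsu, A shape optimization problem constrained with the Stokes equations to address maximization of vortices, arXiv:2104.09741. All references are to the arXiv text.

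\bibitem{SN2} J. S. H. Simon and H. Notsu, Maximizing vortex for the Navier--Stokes flow with a convective boundary condition: a shape design problem, arXiv:2108.03925.

\bibitem{strang} G. Strang and A. E. Berger, The change in solution due to change in domain, in \emph{Partial Differential Equations}, Proc. Sympos. Pure Math. \textbf{23}, Amer. Math. Soc., 1973, 199--205.

\end{thebibliography}

\end{document}
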